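# Exact Normality of Variance Stabilized Means in Small Area Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Area level models often treat a variance stabilized survey mean as a normal variable. This mean is an average of unit level responses, and it is not obvious that any responses could give it such a distribution. We settle the question for quadratic variance functions, the class singled out by the bias correction of Hirose, Ghosh and Oka (2025). If the quadratic coefficient is nonnegative, suitable independent units with a common mean and variance exist for every sample size and all survey weights. If it is negative, they exist for no sample of two or more units. The main step is a proof that the hyperbolic cosine of every normal variable is infinitely divisible. Unlike the lognormal law, this law is in general not self-decomposable. We also consider identically distributed units under the logarithmic transformation. For almost all weights with given multiplicities, such units exist if and only if at least half of the sample carries the largest weight.

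*Keywords:* Fay–Herriot model, Infinite divisibility, NEF-QVF, Survey weights, Variance stabilizing transformation.

## 1 Introduction

Users of small area statistics frequently have one survey-weighted mean per area and no access to the microdata. The usual tool is then the model of Fay and Herriot (1979), with normal sampling errors of known variance. For skewed or discrete responses the model is applied after a transformation, such as the logarithm (Slud and Maiti, 2006) or the arcsine (Hirose, Ghosh and Ghosh, 2023).

Hirose, Ghosh and Oka (2025) observed that the customary back transformation is biased. They showed that the correcting shift is linear in the mean precisely when the variance function is quadratic. This leads to six transformations, one for each natural exponential family with quadratic variance function (NEF-QVF) of Morris (1982). They also proposed unit level versions of their approach as a topic for further work.

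Their setup makes two assumptions about the same statistic. It is a weighted average of units with a common mean and variance, and it is normal after transformation. We ask whether the two assumptions can hold together exactly. When they can, there is a unit level model under which the area level sampling model involves no approximation.

The answer depends on the infinite divisibility of a back-transformed normal variable. This is classical for the identity and square root transformations. Thorin (1977) proved it for the logarithm, and Bondesson (1979, 1992) developed his method into the theory of generalized gamma convolutions. Recently, Kloster (2026, Example 4.1) showed that every Johnson $S_U$ law belongs to Thorin's class on the real line, which covers the inverse hyperbolic sine.

The negative binomial transformation leads to $\cosh Z$ with $Z\sim N(\theta,D)$. Bondesson's theory covers $\theta=0$, and the Goldie–Steutel theorem applies when $|\theta|$ is small relative to $D$. In small area problems, however, $\theta$ is fixed and $D$ is small. The law is then outside Thorin's class, and to our knowledge its infinite divisibility has not been established. We prove it for all $\theta$ and $D$. For the Bernoulli transformation, the corresponding law has no nontrivial decomposition. Thus the six normal models divide exactly as Morris's families do, among which only the binomial fails to be infinitely divisible.

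Section 2 formulates the problem. Section 3 determines when unit level populations exist, and Section 4 treats identically distributed units. Section 5 contains final remarks. The main theorem is proved in Appendix A.

## 2 The Sampling Model

We fix one area, condition on its random effect and drop the area index. The direct estimator is
$$y=\sum_{j=1}^n w_jy_j,\qquad w_j>0,\quad \sum_{j=1}^n w_j=1 .$$
The sampling model is $g(y)=\theta+e$ with $e\sim N(0,D)$ and $D>0$. Here $g$ stabilizes a variance function $\sigma^2(\mu)=c_0+c_1\mu+c_2\mu^2$, and we normalize it by $g'(\mu)=1/\sigma(\mu)$.

The back transformation $h=g^{-1}$ satisfies $(h')^2=\sigma^2(h)$, and hence
$$h''=c_2h+c_1/2. \tag{1}$$
This equation extends $h$ to the whole real line. We read the sampling model as
$$y\overset{d}{=}h(Z),\qquad Z\sim N(\theta,D). \tag{2}$$

*Remark 2.1.* Up to affine changes of argument and value, (1) has six nonconstant solutions. These changes do not affect our results.

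| | Family | $c_2$ | $h(z)$ |
|---|---|---|---|
| I | Bernoulli | negative | $\sin z$ |
| II | Poisson | zero | $z^2$ |
| III | Negative binomial | positive | $\cosh z$ |
| IV | Normal | zero | $z$ |
| V | Gamma | positive | $e^z$ |
| VI | Generalized hyperbolic secant | positive | $\sinh z$ |

*Remark 2.2.* In cases IV–VI, (2) says exactly that $g(y)\sim N(\theta,D)$. In cases I–III the range of $g$ is not the whole line, so that statement cannot hold literally. Model (2) then reflects $Z$ at the ends of the range. For $\theta$ in the interior of the range, a reflection occurs with probability exponentially small in $1/D$.

We call $y_1,\dots,y_n$ an *exact population* for the given weights if they are independent, have a common mean and a common variance, and satisfy (2).

## 3 Existence of Exact Populations

A law is infinitely divisible if, for every $n$, it is the law of a sum of $n$ independent and identically distributed (i.i.d.) variables. An infinitely divisible law on $[0,\infty)$ is self-decomposable if and only if its Lévy measure is $\ell(x)\,dx/x$ with $\ell$ nonincreasing (Sato, 1999, Corollary 15.11). Every law in Thorin's class is self-decomposable.

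Our main result concerns case III.

**Theorem 1.** *Let $Z\sim N(\theta,D)$ with $\theta\in\mathbb R$ and $D>0$. Then $\cosh Z$ is infinitely divisible. If $\theta^2>D+D^2/4$, it is not self-decomposable.*

The proof is given in Appendix A. It leads to the following answer to our question.

**Theorem 2.** *For every quadratic variance function and all $\theta$ and $D$, the following are equivalent.*

(i) *$c_2\ge0$.*

(ii) *$h(Z)$ is infinitely divisible.*

(iii) *An exact population exists for every $n$ and every choice of weights.*

(iv) *An exact population exists for some $n\ge2$ and some choice of weights.*

*When these conditions hold and the weights are equal, the units can be taken i.i.d.*

*Proof.* (i)⇒(ii). Normal and noncentral chi-square laws are infinitely divisible. So are $e^Z$ (Thorin, 1977) and $\sinh Z$ (Kloster, 2026), for all $\theta$ and $D$. Theorem 1 gives the remaining case.

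(ii)⇒(iii). Let $\mu=E\,h(Z)$, and take a Lévy process whose value at time one has the law of $h(Z)$. Let $X_1,\dots,X_n$ be its increments over consecutive intervals of lengths $p_j=w_j^2/\sum_l w_l^2$. Put
$$y_j=\mu+(X_j-p_j\mu)/w_j .$$
These variables are independent, with mean $\mu$ and variance $\operatorname{Var}\{h(Z)\}/\sum_l w_l^2$. Also $\sum_j w_jy_j=\sum_j X_j$. For equal weights they are i.i.d.

(iii)⇒(iv) is immediate.

(iv)⇒(i). Suppose $c_2<0$. It suffices to show that $Y=\sin Z$ is not a sum $X_1+X_2$ of independent nondegenerate variables. The density of $Y$ is $(1-x^2)^{-1/2}$ times a function that is continuous and positive on $[-1,1]$.

Suppose such a decomposition exists. The support of $X_j$ has finite endpoints $a_j<b_j$, with $a_1+a_2=-1$ and $b_1+b_2=1$. Put
$$\alpha_j=P(X_j\le a_j+\varepsilon),\qquad \beta_j=P(X_j\ge b_j-\varepsilon).$$
For small $\varepsilon$ we have $\alpha_1\alpha_2\ge P(Y\le-1+\varepsilon)\ge C_1\sqrt\varepsilon$ with $C_1>0$. Likewise $\beta_1\beta_2\ge C_1\sqrt\varepsilon$.

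The point $a_1+b_2$ lies in $(-1,1)$, so $\alpha_1\beta_2\le P(|Y-a_1-b_2|\le\varepsilon)\le C_2\varepsilon$. Likewise $\beta_1\alpha_2\le C_2\varepsilon$. Hence $C_1^2\varepsilon\le C_2^2\varepsilon^2$ for all small $\varepsilon$, which is impossible. ∎

For the classical theory of indecomposable laws, including arcsine-type examples, see Linnik and Ostrovskii (1977).

*Remark 3.1.* Take $D=\sum_j w_j^2$. Since $\operatorname{Var}\{h(Z)\}=D\sigma^2(\mu)+O(D^2)$, the units constructed above have variance $\sigma^2(\mu)+O(D)$. For $c_2>0$, equation (1) also gives
$$\mu+\frac{c_1}{2c_2}=e^{c_2D/2}\Big\{h(\theta)+\frac{c_1}{2c_2}\Big\}.$$
The corrected back transformation of Hirose, Ghosh and Oka (2025) is this identity with $(1-c_2D/2)^{-1}$ in place of $e^{c_2D/2}$.

## 4 Identically Distributed Units

With unequal weights, the units of Section 3 share two moments but not their distribution. We now require them to be i.i.d., and consider the logarithmic transformation.

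Suppose the weights take $K\ge2$ values $w_{(1)}>\dots>w_{(K)}$, with multiplicities $n_1,\dots,n_K$. Write $\rho_k=w_{(k)}/w_{(1)}$.

**Theorem 3.** *Fix $\theta$, $D$ and $n_1,\dots,n_K$.*

(i) *If $n_1\ge n/2$, then for all values of the weights there are i.i.d. units with $\log y\sim N(\theta,D)$.*

(ii) *If $n_1<n/2$, then for Lebesgue almost every $(\rho_2,\dots,\rho_K)$ there are no such units.*

*Proof.* Put $X_j=w_{(1)}y_j$, so that a unit of class $k$ contributes $\rho_kX_j$ to $y$.

**(i)** By Thorin (1977), $e^Z$ is infinitely divisible with zero drift and Lévy density $\ell(x)/x$, where $\ell$ is continuous and decreases to zero. Define $C(x)=0$ for $x>1$, and recursively
$$C(x)=1-\sum_{k\ge2}\frac{n_k}{n_1}\,C(x/\rho_k),\qquad 0<x\le1 .$$
Since $\sum_{k\ge2}n_k\le n_1$, induction over the intervals $(\rho_2^{\,l+1},\rho_2^{\,l}]$ gives $0\le C\le1$. By construction, $\sum_k n_kC(x/\rho_k)=n_1\mathbf 1\{x\le1\}$. Therefore
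$$\ell_0(x)=\frac1{n_1}\int_0^\infty C(x/a)\,\{-d\ell(a)\}$$
satisfies $0\le\ell_0\le\ell$ and $\sum_k n_k\ell_0(x/\rho_k)=\ell(x)$.

Take the $X_j$ i.i.d. and infinitely divisible, with zero drift and Lévy density $\ell_0(x)/x$. Then $\rho_kX_j$ has Lévy density $\ell_0(x/\rho_k)/x$, so $y\overset d=e^Z$.

**(ii)** We use Mellin transforms, following Linnik's treatment of linear forms (Kagan, Linnik and Rao, 1973, Chapter 2).

Suppose such units exist. They are nonnegative, since otherwise $P(y<0)>0$. Consequently all their moments are finite. Put $\Psi_0(t)=-\log Ee^{-tX_1}$ and $\Psi(t)=-\log Ee^{-ty}$. Then
$$\sum_k n_k\Psi_0(\rho_kt)=\Psi(t),\qquad 0\le\Psi_0\le\Psi. \tag{3}$$
Both functions are smooth on $[0,\infty)$ and vanish at zero. The bound $Ee^{-ty}\ge e^{-1}P(y\le1/t)$ gives $\Psi(t)=O(\log^2t)$ at infinity.

Thus $\Psi^*(z)=\int_0^\infty\Psi(t)t^{-z-1}dt$ and the corresponding transform $\Psi_0^*$ converge for $0<\operatorname{Re}z<1$. Subtracting Taylor polynomials on $(0,1)$ continues them meromorphically to $\operatorname{Re}z>0$, with poles only at positive integers. From (3),
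$$P_\rho(z)\Psi_0^*(z)=\Psi^*(z),\qquad P_\rho(z)=\sum_k n_k\rho_k^{\,z}.$$

The function $P_\rho$ has no real zeros. Hence each of its zeros in $\operatorname{Re}z>0$ is a zero of $\Psi^*$. The zeros of $\Psi^*$ form a countable set, because $\Psi^*>0$ on $(0,1)$, and this set does not depend on $\rho$. For each fixed $z$ with $\operatorname{Re}z>0$, the set $\{\rho:P_\rho(z)=0\}$ is null. It therefore suffices to show that $P_\rho$ has a zero in $\operatorname{Re}z>0$ for almost every $\rho$.

For almost every $\rho$, the numbers $\log\rho_2,\dots,\log\rho_K$ are rationally independent. Kronecker's theorem then gives real $t_l$ with $\rho_k^{\,it_l}\to-1$ for all $k\ge2$. So, locally uniformly,
$$P_\rho(z+it_l)\to n_1-\sum_{k\ge2}n_k\rho_k^{\,z}.$$
The limit is negative at $z=0$ and positive for large real $z$, so it has a positive zero. Hurwitz's theorem completes the proof. ∎

*Remark 4.1.* For two units, an i.i.d. solution always exists. For three or more units with generic distinct weights, none exists. The proof of (ii) also applies to $Z^2$ and $\cosh Z-1$, for which $\Psi(t)=O(\log t)$.

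## 5 Final Remarks

For quadratic variance functions, the sign of $c_2$ decides whether the transformed sampling model can come from independent units with a common mean and variance. The arcsine transformation is the only exception. This concerns exactness, and does not affect its use as a large sample approximation.

The populations we construct depend on $D$ and on the weights, and they are not count distributions. With unequal weights, the centering in Theorem 2 may also take a unit outside the range of $h$. We have not identified the exceptional null set in Theorem 3, nor found a sharp i.i.d. criterion in cases II, III and VI.

## Appendix A: Proof of Theorem 1

We continue the Laplace transform of $\cosh Z$ as far as the line $\operatorname{Re}t=-1/D$. A product formula controls its logarithmic derivative on that line and on the segment $[-1/D,0)$. Laplace inversion then produces a nonnegative Lévy density.

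### A.1 Preliminaries

We use two known results.

**(F1)** A probability density that is completely monotone on $(0,\infty)$ is infinitely divisible. This is the Goldie–Steutel theorem (Steutel and van Harn, 2004, Chapter III).

**(F2)** Suppose a probability density on $(0,\infty)$ is a pointwise limit of functions $Cx^{\beta-1}\prod_{j=1}^N(1+a_jx)^{-b_j}$ with positive parameters. Then it is a generalized gamma convolution. That is, minus the logarithmic derivative of its Laplace transform is $d+\int(t+a)^{-1}m(da)$, with $d\ge0$ and a positive measure $m$ on $(0,\infty)$ (Bondesson, 1992, Chapter 5).

Put
$$\nu=|\theta|/D,\qquad s_0=1/D,\qquad \kappa=2/D .$$
The density of $\cosh Z-1$ is proportional to
$$f_\nu(x)=\frac{\cosh(\nu z)}{\sinh z}\,e^{-z^2/(2D)},\qquad x=\cosh z-1,\quad z>0.$$
If $r=\cosh u$, then $u^2$ is a holomorphic function of $r\in\mathbb C\setminus(-\infty,-1]$, and
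$$\frac{d}{dr}\frac{u^2}{2}=\psi(r):=\frac{u}{\sinh u}=\int_0^\infty\frac{d\zeta}{r+\cosh\zeta}. \tag{4}$$
On $(-1,\infty)$, the function $\psi$ is decreasing and convex, with $\psi(1)=1$. Integrating (4) gives
$$\frac{z^2}2=\int_0^\infty\log\Big(1+\frac{x}{1+\cosh\zeta}\Big)d\zeta. \tag{5}$$
In particular, $z^2$ is a Bernstein function of $x$.

The product expansion of $\cosh$ yields
$$f_\nu(x)=\frac{e^{-z^2/(2D)}}{\sqrt{2x}}\prod_{j\ge1}\frac{\pi^2(2j-1)^2+4\nu^2z^2}{\pi^2(2j-1)^2+z^2}.$$
For $\nu\le1/2$, each factor of the product is completely monotone in $z^2$. So $f_\nu$ is completely monotone in $x$, and (F1) gives infinite divisibility. It remains to treat $\nu\ge1/2$, for which we also need the case $\nu=0$ as a comparison.

For $\nu\ge0$ and $\operatorname{Re}t\ge0$, define
$$L_\nu(t)=\int_0^\infty e^{-t\cosh z-z^2/(2D)}\cosh(\nu z)\,dz,\qquad \Lambda_\nu(t)=-\frac{L_\nu'(t)}{L_\nu(t)}-1 .$$
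Thus $\Lambda_\nu$ is minus the logarithmic derivative of the Laplace transform of $\cosh Z-1$.

Let $\mathcal C$ be the path $0\to i\pi/2\to i\pi/2+\infty$. Moving the integration to the complex conjugate of $\mathcal C$ continues $L_\nu$ holomorphically to $\operatorname{Im}t>0$. Because of the Gaussian factor, $L_\nu$ and its derivatives are jointly continuous in $(\nu,t)$ up to the real axis.

We have $e^tL_\nu(t)=\int_0^\infty e^{-tx}f_\nu(x)dx$. The function $x^{1/2}f_\nu(x)$ is holomorphic near zero, and holomorphic and bounded in the right half-plane. Rotate the path to $\arg x=-\pi/3$ and apply Watson's lemma. For $0\le\arg t\le2\pi/3$ and large $|t|$, this shows that $L_\nu(t)\ne0$ and
$$\Lambda_\nu(t)=\frac1{2t}+\frac{\nu^2-1/D-1/4}{2t^2}+O(|t|^{-3}). \tag{6}$$
Both statements are uniform for bounded $\nu$.

By (5), fact (F2) applies to $f_0(x)=\{x(x+2)\}^{-1/2}e^{-z^2/(2D)}$. Hence $L_0$ has no zeros in $\operatorname{Im}t>0$, and (6) gives
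$$\Lambda_0(t)=\int\frac{m(da)}{t+a},\qquad m\big((0,\infty)\big)=\tfrac12. \tag{7}$$

### A.2 Two auxiliary integrals

For $p\in\mathbb R$ and $q\ge0$, define
$$U(p,q)=\operatorname{Re}\int_{\mathcal C}e^{p\cosh v+iq\sinh v-\kappa v^2/2}dv,$$
$$V(p,q)=\operatorname{Im}\int_{\mathcal C}e^{p\cosh v-q\sinh v-\kappa v^2/2}dv .$$
On the horizontal part of $\mathcal C$, both integrands are bounded in modulus by $|e^{-\kappa v^2/2}|$. So $U$ and $V$ are smooth up to $q=0$. The vertical part contributes nothing to $U$, so $U$ and its first derivatives are bounded. Subscripts $p$ and $q$ denote partial derivatives.

**Lemma 1.** *For $p,q>0$,*
$$U\ge0,\qquad pU_p\le\kappa U,\qquad V\ge0,\qquad pV_p\ge\kappa V .$$

*Proof.* We use paths of steepest descent. Write $v=\zeta+i\phi$, and let $S(v)$ be the exponent in the integral under consideration.

For $U$,
$$\operatorname{Im}S=(p\sin\phi+q\cos\phi)\sinh\zeta-\kappa\zeta\phi .$$
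Let $\phi_*\in(\pi/2,\pi)$ be the zero of $p\sin\phi+q\cos\phi$. This function is concave on $(0,\phi_*)$ and positive at zero. Hence $A(\phi)=(p\sin\phi+q\cos\phi)/\phi$ falls from $\infty$ to $0$ there, with $A'<0$.

The equation $A(\phi)=\kappa\zeta/\sinh\zeta$ therefore defines a smooth curve $\phi(\zeta)$, $\zeta\ge0$. It starts on the imaginary axis, and $\phi(\zeta)\to\phi_*$. On this curve $S$ is real. For $\zeta>0$,
$$\operatorname{Re}S'=\partial_\phi\operatorname{Im}S=\phi A'(\phi)\sinh\zeta<0,\qquad \frac{dS}{d\zeta}=\{1+\phi'(\zeta)^2\}\operatorname{Re}S'<0.$$

For $\pi/2\le\phi\le\pi$ we have $\operatorname{Re}S\le\kappa(\pi^2-\zeta^2)/2$. Also, $e^Sdv$ and $e^S\cosh v\,dv$ are purely imaginary on the imaginary axis. We may thus replace $\mathcal C$ by the curve. Integration by parts gives
$$U=\int\zeta\,d(-e^S),\qquad U_p=\int\sinh\zeta\cos\phi\,d(-e^S),$$
where $d(-e^S)$ is a positive measure. When $\cos\phi>0$, the equation of the curve gives
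$$p\sinh\zeta\cos\phi\le\kappa\zeta\,\phi\cot\phi\le\kappa\zeta .$$
When $\cos\phi\le0$, the bound $p\sinh\zeta\cos\phi\le\kappa\zeta$ is trivial. This proves the claims for $U$.

For $V$, first suppose $p\le q$. Then $\mathcal C$ can be moved to the positive real axis, so $V=V_p=0$. Now suppose $p>q$. We have
$$\operatorname{Im}S=(p\sinh\zeta-q\cosh\zeta)\sin\phi-\kappa\zeta\phi .$$
Let $\tanh\zeta_*=q/p$. The function
$$B(\zeta)=\frac{p\sinh\zeta-q\cosh\zeta}{\zeta}=\sqrt{p^2-q^2}\;\frac{\sinh(\zeta-\zeta_*)}{\zeta}$$
rises from $0$ to $\infty$ on $(\zeta_*,\infty)$, with $B'>0$.

So $B(\zeta)=\kappa\phi/\sin\phi$ defines a curve $\zeta(\phi)$, $0\le\phi<\pi$, from the real axis to $\infty+i\pi$. On it $S$ is real. For $\phi>0$,
$$\operatorname{Im}S'=\zeta B'(\zeta)\sin\phi>0,\qquad \frac{dS}{d\phi}=-\{1+\zeta'(\phi)^2\}\operatorname{Im}S'<0 .$$
The same bound on $\operatorname{Re}S$ holds, and the real axis contributes nothing to $V$ or $V_p$. Hence
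$$V=\int\phi\,d(-e^S),\qquad V_p=\int\cosh\zeta\sin\phi\,d(-e^S).$$
On the curve, $p\cosh\zeta\sin\phi\ge\kappa\phi\,\zeta\coth\zeta\ge\kappa\phi$. This proves the claims for $V$. ∎

### A.3 A product formula

For $r=\cosh u>0$, with $u$ imaginary when $r<1$, put
$$G(r)=e^{-\kappa u^2/2},\qquad T(r)=\cosh(2\nu u),\qquad dM=\frac{G(r)\,dr}{\sqrt{|r^2-1|}} .$$
For $s\in\mathbb R$ and $\eta\ge0$, put
$$W(r)=\begin{cases}U\big(2sr,\,2\eta\sqrt{r^2-1}\big),&r>1,\\[2pt] V\big(2sr,\,2\eta\sqrt{1-r^2}\big),&0<r<1.\end{cases}$$
Define $W_p$ in the same way from $U_p$ and $V_p$. Finally, let
$$F_\nu(s,\eta)=\tfrac12|L_\nu(-s+i\eta)|^2 .$$

The next lemma is a Gaussian analogue of Nicholson's formula for Bessel functions (Watson, 1944, Chapter XIII). Its last step uses the hyperbolic substitution of Thorin and Bondesson.

**Lemma 2.** *For $s\in\mathbb R$ and $\eta>0$,*
$$F_\nu=\int_0^\infty TW\,dM,\qquad \int_0^\infty rW\,dM=\int_0^\infty W_p\,dM. \tag{8}$$

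*Proof.* Fix $\eta>0$. Let $(\chi_1(u),\chi_2(v))$ be one of $(\cosh2\nu u,1)$, $(\cosh u,1)$ and $(1,\cosh v)$. For $u\ge0$ and for $u\in[0,i\pi/2]$, put
$$H(u,s)=\int_{\mathcal C}\chi_2(v)\exp\{2s\cosh u\cosh v+2i\eta\sinh u\sinh v-\kappa v^2/2\}\,dv .$$
The three integrals in (8) are the three corresponding values of
$$J(s)=\operatorname{Re}\int_{i\pi/2\to0\to1}\chi_1(u)e^{-\kappa u^2/2}H\,du+\int_1^\infty\chi_1(u)e^{-\kappa u^2/2}\operatorname{Re}H\,du .$$
We first show that $J$ is real analytic on $\mathbb R$.

For $u\ge1$, $\operatorname{Re}H$ is half the integral of the same integrand over the full line $v=\zeta+i\pi/2$. There the first two terms of the exponent equal
$$2is\cosh u\sinh\zeta-2\eta\sinh u\cosh\zeta .$$
This has nonpositive real part for complex $s$ with $|\operatorname{Im}s|<\eta\tanh1$. So the second term of $J$ is analytic.

For the first term, write $s+i\eta=Re^{i\alpha}$ with $0<\alpha<\pi$. The coefficient of $e^v$ in the exponent is
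$$\omega=s\cosh u+i\eta\sinh u=R\cosh(u+i\alpha).$$
In the closed triangle with vertices $0$, $1$ and $i\pi/2$, it can vanish only at $u=i(\pi/2-\alpha)$. This point is not on the hypotenuse. Elsewhere in the triangle we use the continuous branch
$$\arg\omega=\operatorname{Im}u+\alpha+\operatorname{Arg}\big(1+e^{-2(u+i\alpha)}\big),$$
which lies in $[0,\pi]$ on the two legs.

Extend $H$ to the triangle by integrating over $0\to i\beta\to i\beta+\infty$, where
$$|\beta+\arg\omega-\pi|\le\pi/2 .$$
On the horizontal ray $\operatorname{Re}(\omega e^v)\le0$, so the integral converges and does not depend on the admissible $\beta$. On the legs $\beta=\pi/2$ is admissible, so this agrees with the earlier definition.

The extension is bounded on the triangle. It is locally holomorphic in $(u,s)$ wherever $\omega\ne0$. By Cauchy's theorem we may replace the legs by the hypotenuse, where $\omega\neq0$ for every real $s$. Thus the first term of $J$ is also real analytic.

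For $s<0$, the choice $\beta=0$ is admissible on the imaginary leg and for all $u\geq0$. Then $H$ is real on the imaginary leg, and
$$J(s)=\int_0^\infty\!\!\int_0^\infty\chi_1(u)\chi_2(v)\,e^{2s\cosh u\cosh v-\kappa(u^2+v^2)/2}\cos(2\eta\sinh u\sinh v)\,du\,dv .$$
Interchanging $u$ and $v$ gives the second identity in (8) for $s<0$.

For the first identity, write $L_\nu(t)=\frac12\int_{\mathbb R}e^{-t\cosh z+\nu z-z^2/(2D)}dz$. Substitute $z=u+v$ and $z'=u-v$ in $L_\nu(t)L_\nu(\bar t)$. For $s<0$ this gives $F_\nu=J$ with the first choice of $(\chi_1,\chi_2)$.

Both identities extend to all real $s$ by analyticity. ∎

### A.4 Boundary estimates

For $\nu\ge1/2$ and $r>0$,
$$T(r)\ge1+4\nu^2(r-1). \tag{9}$$
Indeed, $\sinh(2\nu x)\ge2\nu\sinh x$ for $x\ge0$, and $|\sin(2\nu x)|\le2\nu\sin x$ for $0\le x\le\pi/4$. The half-angle formulas then give (9).

The bounds on $U$ and the smoothness of $V$ allow differentiation of (8) under the integral, up to $\eta=0$. At a zero of $L_\nu$, the function $F_\nu$ and both its first derivatives vanish. Elsewhere,
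$$\partial_\eta F_\nu=2F_\nu\operatorname{Im}\Lambda_\nu,\qquad \tfrac12\partial_sF_\nu-F_\nu=F_\nu\operatorname{Re}\Lambda_\nu. \tag{10}$$
Values on the negative real axis are always limits from above.

**Lemma 3.** *Let $\nu\ge1/2$.*

(i) *For $0<s\le s_0$, we have $L_\nu(-s)\ne0$ and $\operatorname{Im}\Lambda_\nu(-s)<0$.*

(ii) *For $t=-s_0+i\eta$ with $\eta>0$, we have $L_\nu(t)\ne0$ and*
$$\operatorname{Re}\Lambda_\nu(t)\le\max\{\operatorname{Re}\Lambda_0(t),0\}.$$

*Proof.* **(i)** By (4), $G$ is completely monotone on $(-1,\infty)$. It is also integrable on the imaginary axis. Hence
$$G(r)=\int_0^\infty e^{-pr}\gamma(p)\,dp,\qquad \gamma(p)=\frac1\pi\operatorname{Re}\int_0^\infty e^{ip\xi}G(i\xi)\,d\xi\ \ge0 .$$
Up to a constant, $p\gamma(p)$ is the Hartman–Watson function; see Matsumoto and Yor (2005, Proposition 4.2).

The substitution $r=\cosh v$ maps $\mathcal C$ to $1\to0\to i\infty$. It gives $U_q(p,0)=V_q(p,0)=-\pi\gamma(p)$. Therefore
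$$\partial_\eta F_\nu(s,0)=-2\pi\int_0^\infty T(r)\gamma(2sr)G(r)\,dr. \tag{11}$$

Let $(R_1,R_2)$ have the symmetric density on $(0,\infty)^2$ proportional to
$$\gamma(2sr_1)\,\gamma(2sr_2)\,e^{-2sr_1r_2}.$$
The density of $R_1$ is proportional to $\gamma(2sr)G(r)$. Its mean is finite, since $\gamma$ is bounded and $G$ decays faster than any power. Moreover, as $2s\le\kappa$,
$$E(R_2\mid R_1=r)=-\frac{G'(r)}{2sG(r)}=\frac{\kappa}{2s}\psi(r)\ge\psi(r).$$
Symmetry and Jensen's inequality give $ER_1=ER_2\ge\psi(ER_1)$. Since $\psi>1$ on $(0,1)$, it follows that $ER_1\ge1$.

By (9), $E\,T(R_1)\ge1$. So (11) is strictly negative, and (i) follows from (10).

**(ii)** Take $s=s_0$, so that $2sr=\kappa r$, and put $\Delta=rW_p-W$. Lemma 1 gives $W\ge0$, and
$$\Delta\le0\ \text{ for } r>1,\qquad \Delta\ge0\ \text{ for } r<1 .$$
Since $T\ge1$ for $r>1$ and $T\le1$ for $r<1$, we have $(T-1)\Delta\le0$. Hence
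$$\tfrac12\partial_sF_\nu-F_\nu=\int T\Delta\,dM\ \le\ \int\Delta\,dM=F_0\operatorname{Re}\Lambda_0. \tag{12}$$

The same inequalities give $(r-1)(W_p-W)\le0$. By the second identity in (8),
$$\int\Delta\,dM=\int(r-1)(W_p-W)\,dM+2\int(r-1)W\,dM\le2\int(r-1)W\,dM .$$
Together with (9), this yields
$$F_\nu-F_0\ \ge\ 4\nu^2\int(r-1)W\,dM\ \ge\ 2\nu^2F_0\operatorname{Re}\Lambda_0. \tag{13}$$

Recall that $F_0>0$. If $\operatorname{Re}\Lambda_0\ge0$, then (13) gives $F_\nu\ge F_0>0$, and (12) gives $\operatorname{Re}\Lambda_\nu\le\operatorname{Re}\Lambda_0$. If $\operatorname{Re}\Lambda_0<0$, then the left side of (12) is negative. So $L_\nu\ne0$ and $\operatorname{Re}\Lambda_\nu<0$. ∎

### A.5 Completion of the proof

Let $\mathcal Q=\{t:\operatorname{Re}t\ge-s_0,\ \operatorname{Im}t\ge0\}$. For every $\nu\ge1/2$, the function $L_\nu$ has no zero on the boundary of $\mathcal Q$. This follows from Lemma 3 and from positivity on $[0,\infty)$. By the statement accompanying (6), it has no large zeros in $\mathcal Q$, uniformly for bounded $\nu$. The argument principle shows that its number of zeros in $\mathcal Q$ is the same for all $\nu\ge1/2$.

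Since $f_{1/2}$ is completely monotone, $e^tL_{1/2}(t)$ is the Stieltjes transform of a nonzero positive measure. It has no zeros in $\operatorname{Im}t>0$. Hence $L_\nu$ has no zeros in $\mathcal Q$ for any $\nu\ge1/2$.

Fix such a $\nu$. By conjugate symmetry, $\Lambda_\nu$ is holomorphic in $\operatorname{Re}t>0$. For $x>0$, define the principal value integral
$$\ell(x)=\frac1{2\pi i}\int_{1-i\infty}^{1+i\infty}e^{xt}\Lambda_\nu(t)\,dt .$$
Since $\Lambda_\nu(t)-1/(2t)=O(|t|^{-2})$, the function $\ell$ is continuous, $\ell(0+)=1/2$, and its Laplace transform is $\Lambda_\nu$. The same integral equals $1/4$ at $x=0$ and vanishes for $x<0$. Combining its values at $x$, $-x$ and $0$,
$$e^{s_0x}\ell(x)-\frac12=\frac2\pi\operatorname{Im}\int_1^{1+i\infty}\big[\cosh\{x(t+s_0)\}-1\big]\Lambda_\nu(t)\,dt .$$

The integrand is $O(|t|^{-1})$ in the strip $-s_0\le\operatorname{Re}t\le1$. We may therefore move the path to $1\to-s_0\to-s_0+i\infty$, which gives
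$$
\begin{aligned}
e^{s_0x}\ell(x)=\frac12&+\frac2\pi\int_0^{s_0}\big[\cosh\{x(s_0-s)\}-1\big]\{-\operatorname{Im}\Lambda_\nu(-s)\}\,ds\\
&-\frac2\pi\int_0^\infty(1-\cos\eta x)\operatorname{Re}\Lambda_\nu(-s_0+i\eta)\,d\eta .
\end{aligned}\tag{14}
$$

The first integral in (14) is positive by Lemma 3(i). By Lemma 3(ii) and (7),
$$\operatorname{Re}\Lambda_\nu(-s_0+i\eta)\le\int_{a>s_0}\frac{a-s_0}{(a-s_0)^2+\eta^2}\,m(da).$$
So the term subtracted in (14) is at most
$$\int_{a>s_0}\big\{1-e^{-(a-s_0)x}\big\}\,m(da)\le\frac12 .$$
Thus $\ell(x)>0$ for all $x>0$. Integrating $\Lambda_\nu$ from $0$ to $t$, we obtain
$$E\,e^{-t(\cosh Z-1)}=\exp\Big\{-\int_0^\infty(1-e^{-tx})\frac{\ell(x)}{x}\,dx\Big\},$$
which proves infinite divisibility.

Finally, suppose $\theta^2>D+D^2/4$, that is, $\nu^2>1/D+1/4$. Then (6) gives $t\Lambda_\nu(t)>1/2$ for large real $t$. If $\ell$ were nonincreasing, we would have $t\Lambda_\nu(t)\le\ell(0+)=1/2$. Hence the law is not self-decomposable. ∎
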